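# Absolute approximation of scheduling problems with non-renewable resources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two single machine problems: minimizing the makespan of jobs that consume $r$ materials supplied at $q$ dates, and minimizing the maximum tardiness of $q$ shipments of $r$ products. We ask what absolute error can be guaranteed in polynomial time, in units of the largest processing time. For fixed $r$, $q$ and $\varepsilon>0$ we achieve the error $r-1+\varepsilon$. For $r\ge2$ and $q>2^{r-2}$, any error below $r-1$ is NP-hard to achieve, even with unit processing times. If $q$ is part of the input, then the error $1/10$ is NP-hard to achieve already for $r=1$.

*Keywords:* Non-renewable resources, absolute approximation, knapsack problems

## 1. Introduction

This paper is about the absolute error of polynomial time algorithms for scheduling jobs that consume or produce materials. Györgyi and Kis [10] connected the two kinds of problems with each other, and with knapsack problems, by reductions that preserve the relative error. Since the optimal tardiness may be zero, they shifted the tardiness objective by the distance between the first and the last due date. An approximation scheme for this objective may deliver late by a fixed fraction of the planning horizon, even if every shipment could be on time.

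It is natural to ask what can be guaranteed if the shift is only the length of one job, or, closely related, *how many job lengths an efficient algorithm must lose against the optimum*. We answer this exactly for every number of resources, provided that the number of dates is fixed and large enough.

### 1.1. Resource scheduling problems

Both problems have one machine and a set $J$ of $n$ non-preemptive jobs. Job $j$ has a processing time $p_j\in\mathbb Z_+$ and a vector $a_j=(a_{1j},\dots,a_{rj})\in\mathbb Z_+^r$. There are dates $0\le u_1<\dots<u_q$ with vectors $b_1,\dots,b_q\in\mathbb Z_+^r$. As in [10], we assume $\sum_\ell b_\ell=\sum_j a_j$. We write $p(S)$, $a(S)$ and $a_i(S)$ for sums over $S\subseteq J$, and let $P=p(J)$ and $p_{\max}=\max_j p_j>0$.

In the *Material consumption problem* $MCP^r_q$, we have $u_1=0$, and the amount $b_\ell$ is supplied at $u_\ell$. Job $j$ consumes $a_j$ when it starts, and the stocks must remain non-negative. The makespan $C_{\max}$ is to be minimized. After deleting empty supplies at the end, we may assume $b_q\ne0$.

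In the *Delivery tardiness problem* $DTP^r_q$, job $j$ produces $a_j$ when it completes. Shipment $\ell$ is due at $u_\ell$, and it leaves as soon as $b_1+\dots+b_\ell$ has been produced. The maximum tardiness $T_{\max}$ of the shipments is to be minimized.

In both names, $q$ is an upper bound on the number of dates.

### 1.2. The nested knapsack problem

Our proofs use a common form of the two problems. An instance of $NKP^r_m$ consists of jobs as above and $m$ *checkpoints*. Checkpoint $\ell$ has a capacity $B_\ell\in\mathbb Z_+^r$ and a quota $U_\ell\in\mathbb Z$. A chain $S_1\subseteq\dots\subseteq S_m\subseteq J$ is *feasible* if $a(S_\ell)\le B_\ell$ for all $\ell$. Its *shortfall* is

$$\max\Big\{0,\ \max_\ell\big(U_\ell-p(S_\ell)\big)\Big\},$$

and $\Delta^*$ denotes the minimum shortfall of a feasible chain. The case $m=1$ is the $r$-dimensional knapsack problem $r$-DKP with the objective turned around.

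### 1.3. Results

An algorithm has *error* $c$ if it always returns a solution of value at most $OPT+c\,p_{\max}$. The following results hold for both scheduling problems, and they are collected in Table 1.

(i) The error $r-1+\varepsilon$ can be achieved in $f(r,q,\varepsilon)\cdot|I|^{O(1)}$ time, where $|I|$ is the input length. Thus the number of dates affects only the running time.

(ii) If $r\ge2$ and $q>2^{r-2}$, then every error below $r-1$ is NP-hard to achieve, even with unit processing times.

(iii) If $q$ is part of the input, then the error $1/10$ is NP-hard to achieve, even if $r=1$ and $a_j=p_j$ for all jobs. So (i) does not extend to a polynomial time algorithm for arbitrary $q$, unless $P=NP$.

| Resources | Dates | Achievable error | NP-hard error | Sections |
|---|---|---|---|---|
| $r=1$ | fixed | any $\varepsilon>0$ | | 4 |
| fixed $r\ge2$ | fixed, $q>2^{r-2}$ | $r-1+\varepsilon$ | any $c<r-1$ | 4, 5 |
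| $r=1$ | part of the input | $1$ (greedy) | $1/10$ | 6 |

*Table 1: Errors for the two scheduling problems, in units of $p_{\max}$.*

For the shifted objective $T_{\max}+p_{\max}$, (i) and (ii) show that the threshold of polynomial time approximability is exactly $r$ when $q>2^{r-2}$ is fixed, unless $P=NP$. As a by-product of (i), we get an efficient PTAS (EPTAS) for the makespan with any fixed number of resources and arbitrarily many dates.

Section 2 reviews earlier work, and Section 3 relates the scheduling problems to the nested knapsack problem. Sections 4, 5 and 6 prove (i), (ii) and (iii), and Section 7 concludes the paper.

## 2. Previous work

Scheduling with non-renewable resources goes back to Carlier and Rinnooy Kan [4]. Grigoriev et al. [8] gave complexity results and simple approximation algorithms for one machine, and Bentert et al. [1] studied the parameterized complexity. The Delivery tardiness problem is due to Drótos and Kis [5].

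The approximation schemes known for these problems concern the relative error. Györgyi and Kis gave an FPTAS for $MCP^1_2$ [9], and showed that $MCP^r_2$ has a PTAS but, for $r\ge 2$, no FPTAS unless $P=NP$ [10]. They later obtained a PTAS for fixed $r$ and $q$ [11], and then for fixed $r$ and arbitrary $q$ [12]. Jaykrishnan and Levin [13] gave an EPTAS for one resource on parallel machines. We are not aware of earlier tight bounds on the absolute error with several resources and more than two dates.

For $r$-DKP, rounding down a basic solution of the linear relaxation loses at most $r$ items [6]. Applied to $q$ dates, the same method loses $O(rq)$ jobs. The work closest to ours is that of Bringmann, Kulik and Węgrzycki [2]. They give up $r-1$ items to create slack in $r-1$ dimensions, and treat the last dimension exactly by dynamic programming. Their Lemmas 3.1 and 3.2 yield the error $r-1+\varepsilon$ for a single checkpoint. Our algorithm follows this plan. With several checkpoints, however, the exact resource gives several exact constraints, and their dynamic program does not apply. We use instead a relaxation with integral numbers of jobs of each type, an idea taken from the additive approximation schemes of Buchem et al. [3] for load balancing.

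The base case of our lower bound is the standard reduction from partition problems to 2-DKP, see e.g. [14]. The new part is a recursion that gains one unit of error with each further resource.

## 3. Preliminaries

In this section we restate the time reversal of [10] in a form that preserves absolute errors. Call an instance of $NKP^r_m$ *regular* if

$$B_1\le\dots\le B_m\le a(J),\qquad B_m\ne a(J),\qquad 0<U_1<\dots<U_m\le P.$$

**Lemma 1.** *The following transformations take polynomial time and keep the jobs.*

i) *An instance of $MCP^r_q$ gives an instance of $NKP^r_{q-1}$ with $C^*_{\max}=P+\Delta^*$. A feasible chain of shortfall $t$ gives a schedule of makespan at most $P+t$.*

ii) *An instance of $DTP^r_q$ gives an instance of $NKP^r_q$ with $T^*_{\max}=\Delta^*$. A feasible chain of shortfall $t$ gives a schedule with $T_{\max}\le t$.*

iii) *A regular instance of $NKP^r_m$ gives instances of $MCP^r_{m+1}$ and $DTP^r_{m+1}$ with $C^*_{\max}=P+\Delta^*$ and $T^*_{\max}=\Delta^*$.*

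*Proof.* i) Let $B_\ell=b_1+\dots+b_\ell$ and $U_\ell=u_{\ell+1}$ for $\ell<q$. Given a schedule, let $S_\ell$ consist of the jobs starting before $u_{\ell+1}$. This chain is feasible, and $S_\ell\ne J$ because $b_q\ne0$. Hence $C_{\max}\ge u_{\ell+1}+P-p(S_\ell)$ for all $\ell<q$, and clearly $C_{\max}\ge P$.

Conversely, given a feasible chain of shortfall $t$, process $S_1,S_2\setminus S_1,\dots,J\setminus S_{q-1}$ from time $t$ without idle time. No job outside $S_\ell$ starts before $t+p(S_\ell)\ge u_{\ell+1}$, so this schedule is feasible.

ii) Give checkpoint $q+1-\ell$ the capacity $a(J)-(b_1+\dots+b_\ell)$ and the quota $P-u_\ell$. Given a job sequence, take for each $\ell$ the complement of the shortest prefix that produces $b_1+\dots+b_\ell$. These sets form a feasible chain of shortfall $T_{\max}$. Conversely, given a feasible chain, process $J\setminus S_q,S_q\setminus S_{q-1},\dots,S_1$. Then shipment $\ell$ leaves by time $P-p(S_{q+1-\ell})$.

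iii) For $MCP$, take the dates $0,U_1,\dots,U_m$ with cumulative supplies $B_1,\dots,B_m,a(J)$, and apply i). For $DTP$, take the dates $P-U_m,\dots,P-U_1,P$ with cumulative demands $a(J)-B_m,\dots,a(J)-B_1,a(J)$. Then ii) returns the given instance with an extra first checkpoint of capacity and quota zero, which does not change $\Delta^*$. □

## 4. An algorithm of error $r-1+\varepsilon$

In this section we give an algorithm for $NKP^r_m$, without assuming regularity. We first hold back at most $r-1$ jobs at each checkpoint, which creates slack in resources $2,\dots,r$. We then round a mixed integer program so that the slack absorbs the rounding errors in these resources, while the use of resource 1 does not grow.

Let $0<\varepsilon\le1$ and $K=\lceil\log_2 2n\rceil$. A *threshold vector* $\theta$ consists of numbers

$$\theta_{i\ell}\in\{2^{-k}B_{i\ell}:k=0,\dots,K\},\qquad i=2,\dots,r,\quad \ell=1,\dots,m.$$

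Job $j$ is *eligible* at checkpoint $\ell$ if $a_{ij}\le\theta_{i\ell}$ for all $i\ge2$.

**Lemma 2.** *There are a threshold vector $\theta$ and a feasible chain $(T_\ell)$ of shortfall at most $\Delta^*+(r-1)p_{\max}$ such that, for each $\ell$, all jobs of $T_\ell$ are eligible at $\ell$, and $a_i(T_\ell)\le B_{i\ell}-\theta_{i\ell}/2$ for all $i\ge2$.*

*Proof.* Let $(S^*_\ell)$ be an optimal chain. If $S_\ell^*\neq\emptyset$, mark in it, for each $i\ge2$, the job with the largest $a_{ij}$, breaking ties by the smallest index. Let $T_\ell$ be the set of unmarked jobs of $S^*_\ell$. A job of $S^*_\ell$ that is marked in $S^*_{\ell+1}$ is also marked in $S^*_\ell$, so $(T_\ell)$ is a chain. It is feasible, and its shortfall is as claimed.

Fix $i\ge2$ and $\ell$. Let $w$ be the largest $a_{ij}$ in $S^*_\ell$, or $0$ if this set is empty. Set $\theta_{i\ell}=2^{-k}B_{i\ell}$, where $k\le K$ is the largest integer with $2^{-k}B_{i\ell}\ge w$. This ensures eligibility. If $k<K$, then $w>\theta_{i\ell}/2$, and removing the marked job gives the required slack. If $k=K$, then

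$$a_i(T_\ell)\le n\theta_{i\ell}\le B_{i\ell}/2\le B_{i\ell}-\theta_{i\ell}/2.\qquad\square$$

Fix a threshold vector $\theta$, and let $F=(r+1)m(m+1)$ and $\delta=1/\lceil 2F/\varepsilon\rceil$. The *type* of job $j$ records

- the number $\lfloor p_j/(\delta p_{\max})\rfloor$,
- the checkpoints at which $j$ is eligible, and
- for each such checkpoint $\ell$ and each $i\ge2$, the number $\lfloor a_{ij}/(\delta\theta_{i\ell})\rfloor$, taken as $0$ if $\theta_{i\ell}=0$.

The number of types is bounded by a function of $r$, $m$ and $\varepsilon$. Let $J_\tau$ be the set of jobs of type $\tau$.

We use variables $z_{j\ell}\ge0$ for $\ell=1,\dots,m+1$. They describe when job $j$ enters the chain, where $m+1$ means never. Write $x_{j\ell}=z_{j1}+\dots+z_{j\ell}$. The program $\Pi(\theta)$ minimizes $t\in\mathbb Z_+$ subject to the following constraints, where $\ell\le m$ in (3)–(6):

$$
\begin{aligned}
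x_{j,m+1}&=1 &&\text{for all } j, &&(1)\\
\textstyle\sum_{j\in J_\tau}z_{j\ell}&=y_{\tau\ell}\in\mathbb Z_+ &&\text{for all } \tau,\ell, &&(2)\\
x_{j\ell}&=0 &&\text{if } j \text{ is not eligible at } \ell, &&(3)\\
\textstyle\sum_j a_{1j}x_{j\ell}&\le B_{1\ell}, && &&(4)\\
\textstyle\sum_j a_{ij}x_{j\ell}&\le B_{i\ell}-\theta_{i\ell}/2 &&\text{for } i\ge2, &&(5)\\
\textstyle\sum_j p_jx_{j\ell}&\ge U_\ell-t. && &&(6)
\end{aligned}
$$

**Lemma 3.** *A solution of $\Pi(\theta)$ of value $t$ can be turned in polynomial time into a feasible chain of shortfall at most $t+\varepsilon p_{\max}$.*

*Proof.* Fix $y$ and the values of the $(r+1)m$ left-hand sides of (4)–(6). Together with (1)–(3) and $z\geq0$, these equations define a non-empty polytope. Compute a vertex $z$ of it. Call a job *split* if one of its variables is fractional, and let $f_\tau$ be the number of split jobs of type $\tau$.

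We first show that $\sum_\tau f_\tau\le F$. For a type with $f_\tau>0$, consider the bipartite graph whose edges are the pairs $(j,\ell)$ with $j\in J_\tau$ and $0<z_{j\ell}<1$, without isolated nodes. By (1) and (2), every node has degree at least two. Let $d_\tau$ be the dimension of the space of edge weightings that sum to zero at every node. As the graph is bipartite, $d_\tau$ equals the number of edges, minus the number of nodes, plus the number of components. The graph contains a cycle, so $d_\tau\ge1$. Moreover,

$$d_\tau\ge2f_\tau-(f_\tau+m+1)+1=f_\tau-m.$$

Hence $f_\tau\le(m+1)d_\tau$. If $\sum_\tau d_\tau>(r+1)m$, then some non-zero combination of these weightings preserves all left-hand sides of (4)–(6). A small multiple of it can be both added to and subtracted from $z$, which is impossible at a vertex. Thus $\sum_\tau f_\tau\le F$.

Now let $k_{\tau\ell}$ be the sum of $x_{j\ell}$ over the split jobs of type $\tau$. By (2) it is an integer, and it is non-decreasing in $\ell$. Order the split jobs of each type by non-decreasing $a_{1j}$. Let $S_\ell$ consist of the unsplit jobs with $x_{j\ell}=1$ and of the first $k_{\tau\ell}$ split jobs of each type $\tau$. These sets form a chain.

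By the choice of the order, $a_1(S_\ell)\le\sum_j a_{1j}x_{j\ell}\le B_{1\ell}$. Let $i\ge2$. If $k_{\tau\ell}>0$, then the jobs of type $\tau$ are eligible at $\ell$ by (3), so their values $a_{ij}$ differ by at most $\delta\theta_{i\ell}$. Therefore

$$a_i(S_\ell)\le\sum_j a_{ij}x_{j\ell}+F\delta\theta_{i\ell}\le B_{i\ell}.$$

In the same way, $p(S_\ell)\ge\sum_j p_jx_{j\ell}-F\delta p_{\max}\ge U_\ell-t-\varepsilon p_{\max}$. □

**Theorem 1.** *$NKP^r_m$ has an algorithm of error $r-1+\varepsilon$ that runs in $f(r,m,\varepsilon)\cdot|I|^{O(1)}$ time, for some function $f$. The same holds for $MCP^r_q$ and $DTP^r_q$, with $q$ in place of $m$.*

*Proof.* Solve $\Pi(\theta)$ for every threshold vector, round the solutions by Lemma 3, and return the best chain. By Lemma 2, one of the programs has value at most $\Delta^*+(r-1)p_{\max}$, which proves the error bound.

There are at most $(K+1)^{(r-1)m}$ threshold vectors. Since $K=O(\log n)$, this is at most $g(r,m)\cdot n$ for some function $g$. By Lenstra's theorem [15], a mixed integer program with $k$ integer variables can be solved in time $h(k)$ times a fixed polynomial of its size. In $\Pi(\theta)$, the number $k$ is bounded in terms of $r$, $m$ and $\varepsilon$. Lemma 1 gives the statement for the scheduling problems. □

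**Remark 1.** With unit processing times, the choice $\varepsilon=1/2$ gives the error $r-1$, since the shortfall is an integer.

**Corollary 1.** *The Material consumption problem with arbitrarily many dates has a $(1+\varepsilon)$-approximation algorithm that runs in $f(r,\varepsilon)\cdot|I|^{O(1)}$ time.*

*Proof.* Apply Lemma 1 i), and let $L=\max\{P,u_q\}\le C^*_{\max}$. Round the quotas down to multiples of $\lceil\varepsilon L\rceil$, and keep only the first checkpoint with each rounded quota. At most $1/\varepsilon+1$ checkpoints remain, and $\Delta^*$ does not increase. By repeating its sets, a feasible chain of the new instance extends to the original one with at most $\varepsilon L$ additional shortfall.

Fewer than $r/\varepsilon$ jobs have $p_j>\varepsilon P/r$. Enumerate where they enter the chain, subtract them from the capacities and quotas, and discard the choices that leave a negative capacity. Apply Theorem 1 with error $r$ to the remaining jobs. For the right choice, the makespan is at most $C^*_{\max}+\varepsilon L+\varepsilon P\le(1+2\varepsilon)C^*_{\max}$. Finally, rescale $\varepsilon$. □

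**Remark 2.** In [10], $MCP^r_2$ is reduced to $r$-DKP by a Strict reduction, but in the other direction only an FPTAS reduction is given. This asymmetry is necessary for $r\ge2$, unless $FPT=W[1]$. Indeed, a Strict reduction and Corollary 1 would give an EPTAS for 2-DKP, and Kulik and Shachnai [14] proved that this implies $FPT=W[1]$.

## 5. A matching lower bound

In this section we prove that the term $r-1$ in Theorem 1 cannot be decreased. We reduce from the NP-complete Equipartition problem [7]: given positive integers $c_1,\dots,c_{2k}$ of sum $2\sigma$, is there a set $E$ of $k$ indices with $c(E)=\sigma$?

Fix such an input. A *$D$-gadget* is a regular nested knapsack instance with unit processing times and $\rho\ge2$ resources such that

- every job has a positive requirement of at least one of the resources $2,\dots,\rho$, and
- $\Delta^*=0$ if the answer is yes, while $\Delta^*\ge D$ if the answer is no.

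**Lemma 4.** *There is a $1$-gadget with two resources and one checkpoint.*

*Proof.* Take the $2k$ jobs $a_j=(2\sigma+c_j,\,2\sigma-c_j)$, the capacity $((2k+1)\sigma,(2k-1)\sigma)$ and the quota $k$. Adding the two constraints shows that at most $k$ jobs fit. A set $E$ of $k$ jobs fits if and only if $c(E)=\sigma$. □

The next lemma combines two copies of a gadget with one set of partition jobs. Suppose that the answer is no, and that a chain has shortfall at most $D$. Each copy uses up this whole allowance at one of its own checkpoints, and there the chain cannot lose any other job. The first of these two checkpoints tests $c(E)\le\sigma$, and the second tests $c(E)\ge\sigma$. Because the sets of the chain are nested, both tests concern the same set $E$.

**Lemma 5.** *Let $D\ge1$. From a $D$-gadget with $\rho$ resources and $m$ checkpoints, one can construct in polynomial time a $(D+1)$-gadget with $\rho+1$ resources and $2m$ checkpoints.*

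*Proof.* Let the given gadget have the job set $J$ of size $n$, capacities $B_\ell$ and quotas $U_\ell$. Put $A_i=a_i(J)$ and

$$M=1+\max\{2k\sigma,A_1,\dots,A_\rho\}.$$

The new jobs are two copies $J'$ and $J''$ of $J$, and a set $X$ of $2k$ partition jobs. Their requirements, and the data of the checkpoints for $\ell=1,\dots,m$, are as follows.

| | Resource $1$ | Resource $i=2,\dots,\rho$ | Resource $\rho+1$ | Quota |
|---|---|---|---|---|
| job $j\in X$ | $M^2+c_j$ | $0$ | $2\sigma-c_j$ | |
| job $j\in J'$ | $0$ | $Ma_{ij}$ | $Ma_{1j}$ | |
| job $j\in J''$ | $Ma_{1j}$ | $M^2a_{ij}$ | $0$ | |
| checkpoint $\ell$ | $kM^2+\sigma$ | $MB_{i\ell}$ | $(2k-1)\sigma+MB_{1\ell}$ | $k+U_\ell$ |
| checkpoint $m+\ell$ | $kM^2+\sigma+MB_{1\ell}$ | $MA_i+M^2B_{i\ell}$ | $(2k-1)\sigma+MA_1$ | $k+n+U_\ell$ |

The new instance is regular, because $B_{i\ell}\le A_i$ and $0<U_\ell\le n$. Every job requires one of the resources $2,\dots,\rho+1$.

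Suppose that the answer is yes. Let $E\subseteq X$ be a solution, and let $(S_\ell)$ be a feasible chain of shortfall $0$ in the given gadget, with copies $S'_\ell$ and $S''_\ell$. Take $E\cup S'_\ell$ at checkpoint $\ell$, and $E\cup J'\cup S''_\ell$ at checkpoint $m+\ell$. This chain is feasible and meets all quotas.

Now suppose that the answer is no, and that some feasible chain $Z_1\subseteq\dots\subseteq Z_{2m}$ has shortfall at most $D$. Since $\sigma+MA_1<M^2$, resource 1 allows at most $k$ jobs of $X$ in each set of the chain.

Consider the first $m$ checkpoints. A job of $J''$ requires at least $M^2>MB_{i\ell}$ of some resource $i\in\{2,\dots,\rho\}$, so no such job occurs there. The sets $Z_\ell\cap J'$ form a feasible chain of the given gadget. For resources $2,\dots,\rho$ this is immediate. For its resource 1 it follows from the constraint on resource $\rho+1$, since $(2k-1)\sigma<M$ and the data are integers. Hence $|Z_\ell\cap J'|\le U_\ell-D$ for some $\ell\le m$. On the other hand, $|Z_\ell|\ge k+U_\ell-D$. So $E=Z_\ell\cap X$ has exactly $k$ jobs, and resource 1 gives

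$$c(E)\le\sigma.\tag{7}$$

Every later set of the chain meets $X$ in exactly $E$.

Consider the last $m$ checkpoints, and let $S_\ell\subseteq J$ correspond to $Z_{m+\ell}\cap J''$. The set $E$ uses at least $kM^2$ of resource 1, so

$$Ma_1(S_\ell)\le\sigma+MB_{1\ell},\qquad M^2a_i(S_\ell)\le MA_i+M^2B_{i\ell}\quad(2\le i\le\rho).$$

Since $\sigma<M$ and $A_i<M$, the sets $S_\ell$ also form a feasible chain of the given gadget. Hence $|S_\ell|\le U_\ell-D$ for some $\ell$. As $|Z_{m+\ell}|\ge k+n+U_\ell-D$, the set $Z_{m+\ell}$ contains all of $J'$. Resource $\rho+1$ now gives

$$2k\sigma-c(E)+MA_1\le(2k-1)\sigma+MA_1,$$

that is, $c(E)\ge\sigma$. Together with (7), this shows that the answer is yes, a contradiction. □

**Theorem 2.** *Let $r\ge2$ and $q>2^{r-2}$. Unless $P=NP$, neither $MCP^r_q$ nor $DTP^r_q$ has a polynomial time algorithm of error less than $r-1$, even if all processing times are $1$.*

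*Proof.* Start from Lemma 4 and apply Lemma 5 exactly $r-2$ times. Since $r$ is fixed, this takes polynomial time. The result is an $(r-1)$-gadget with $r$ resources and $2^{r-2}$ checkpoints. Lemma 1 iii) turns it into scheduling instances with $2^{r-2}+1$ dates. Their optima are $C^*_{\max}=P$ and $T^*_{\max}=0$ if the answer is yes, and they are larger by at least $r-1$ otherwise. An algorithm of error less than $r-1$ distinguishes the two cases. □

**Corollary 2.** *Fix $r\ge2$ and $q>2^{r-2}$, and consider $DTP^r_q$ with the objective $T_{\max}+p_{\max}$. It has a polynomial time $(r+\varepsilon)$-approximation algorithm for every $\varepsilon>0$, but none of ratio less than $r$, unless $P=NP$.*

*Proof.* The error $c$ implies the ratio $1+c$, so Theorem 1 gives the first claim. In the proof of Theorem 2, the shifted optimum is either $1$ or at least $r$. □

**Remark 3.** With fewer dates we get a weaker bound. Let $1\le s\le r-2$. Take $\lfloor(r-s)/2\rfloor$ copies of the gadget of Lemma 4 on disjoint pairs of resources, with one common checkpoint whose quota is the sum of their quotas. Add an unused resource if $r-s$ is odd. This is a $\lfloor(r-s)/2\rfloor$-gadget with $r-s$ resources. After $s$ applications of Lemma 5, we find that any error below $\lfloor(r+s)/2\rfloor$ is NP-hard to achieve for $q>2^s$.

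## 6. One resource and arbitrarily many dates

For $r=1$ and fixed $q$, Theorem 1 gives an arbitrarily small error. In this section we show that this is no longer possible when $q$ is part of the input.

We reduce from the NP-complete Positive 1-in-3-SAT problem [7]. The input consists of clauses $1,\dots,\mu$, each a set of three variables, and we may assume that every variable occurs. The question is whether some assignment makes exactly one variable true in every clause.

We will have $a_j=p_j$, so a checkpoint can be viewed as a *window* $[U_\ell,B_\ell]$ that $p(S_\ell)$ should hit. Each variable gets a long stretch of windows that can be traversed in only two ways. Small perturbations of the job lengths then link the variables to the clauses.

Let $\Lambda=100\mu$ and $N=12\mu^2\Lambda+1$. Every job has a length $e\Lambda+\lambda$, with a *size* $e\in\{5,7,9\}$ and a *label* $\lambda\in\{0,\dots,\mu\}$.

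- For each clause $v$, there are $N$ jobs of size $9$, $N$ jobs of size $5$ and $4N$ jobs of size $7$, all with label $v$.
- For each variable, there are six *spare* jobs with label $0$, of sizes $5,5,5,7,7,9$.

To place the windows, move a pointer from $0$ and treat the variables one after another. For each variable, first advance the pointer by $15\Lambda$ and call its position $t_0$. Then, for each clause $v$ containing the variable, make a *segment* of $2N$ *steps*, each of length $7\Lambda+v$. Let $t_1,t_2,\dots$ be the positions after the steps of this variable. At $t_h$ place the window

$$[t_h,\ t_h+\Lambda]\ \text{ if $h$ is even},\qquad [t_h+\Lambda,\ t_h+2\Lambda]\ \text{ if $h$ is odd}.$$

The steps have the same total length as the jobs that are not spare. The spare jobs have length $38\Lambda$ per variable, so the last window ends before $P$. Thus the instance is regular, and it has polynomial size.

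**Lemma 6.** *If the answer is yes, then $\Delta^*=0$.*

*Proof.* We construct a job sequence that has a prefix ending in every window. For a true variable, enter its stretch at $t_0$, and in the segment of clause $v$ alternate jobs of sizes $9$ and $5$ with label $v$. The prefixes end at $t_h$ for even $h$, and at $t_h+2\Lambda$ for odd $h$. For a false variable, enter at $t_0+\Lambda$, and use jobs of size $7$ with label $v$. The prefixes then end at $t_h+\Lambda$.

Each clause has one true and two false variables, so its jobs are exactly enough. The gap before a stretch has length $14\Lambda$, $15\Lambda$ or $16\Lambda$. Fill it with spare jobs of sizes $7+7$, $5+5+5$ or $7+9$, respectively. Put the unused spare jobs at the end. □

**Lemma 7.** *If $\Delta^*\le p_{\max}/10$, then the answer is yes.*

*Proof.* Take an optimal chain. Its shortfall is at most $(9\Lambda+\mu)/10<0.91\Lambda$. Within the stretch of one variable, let $S_h$ be the set at the window of $t_h$, and put $o_h=(p(S_h)-t_h)/\Lambda$. Then

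$$o_h\in[-0.91,\,1]\ \text{ for even }h,\qquad o_h\in[0.09,\,2]\ \text{ for odd }h.$$

It follows that $4\Lambda<p(S_h\setminus S_{h-1})<10\Lambda$, so every step adds exactly one job. If this job has size $e$ and label $\lambda$, and the step belongs to clause $v$, then

$$o_h-o_{h-1}=e-7+(\lambda-v)/\Lambda,\qquad |\lambda-v|/\Lambda\le0.01.\tag{8}$$

Denote the two values $o_{h-1},o_h$ by $o_{\rm ev}$ and $o_{\rm odd}$, according to the parity of the index. There are two kinds of steps.

- If $e=7$, then $|o_{\rm odd}-o_{\rm ev}|\le0.01$. Hence $o_{\rm ev}\ge0.08$ and $o_{\rm odd}\le1.01$.
- If $e\ne7$, then $|o_{\rm odd}-o_{\rm ev}|\ge1.99$. Since $o_{\rm odd}-o_{\rm ev}\ge-0.91$, we have $o_{\rm odd}-o_{\rm ev}\ge1.99$. Hence $o_{\rm ev}\le0.01$ and $o_{\rm odd}\ge1.08$. Moreover, $e=9$ for odd $h$ and $e=5$ for even $h$.

Two consecutive steps share a value $o_h$, so they are of the same kind. Therefore, either all jobs added in the stretch have size $7$, or their sizes alternate between $9$ and $5$. Call the variable false in the first case and true in the second.

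Let $W$ be the set of jobs added in all the segments. For $j\in W$, let $\lambda_j$ be its label and $v_j$ the clause of its segment. In each segment the terms $e-7$ sum to zero. So by (8), the sum of $\lambda_j-v_j$ over a segment has absolute value at most $2\Lambda$. Each clause has $6N$ jobs and $6N$ steps, whence

$$\sum_{j\in W}\lambda_j^2\le6N\sum_{v=1}^\mu v^2=\sum_{j\in W}v_j^2.$$

There are $3\mu$ segments, and $v_j\le\mu$ is constant on each of them. Thus

$$\sum_{j\in W}(\lambda_j-v_j)^2=\sum_{j\in W}\lambda_j^2-\sum_{j\in W}v_j^2-2\sum_{j\in W}v_j(\lambda_j-v_j)\le12\mu^2\Lambda<N.$$

Consequently, fewer than $N$ jobs of $W$ have $\lambda_j\ne v_j$.

If clause $v$ had at least two true variables, its segments would contain at least $2N$ jobs of size $9$, but only $N$ such jobs have label $v$. If it had no true variable, they would contain $6N$ jobs of size $7$, but only $4N$ such jobs have label $v$. Both cases are impossible, so every clause has exactly one true variable. □

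**Theorem 3.** *Suppose that the number of dates is part of the input. Unless $P=NP$, neither scheduling problem has a polynomial time algorithm of error $1/10$, even if $r=1$ and $a_j=p_j$ for all jobs.*

*Proof.* By Lemmas 6 and 7, it is NP-hard to distinguish $\Delta^*=0$ from $\Delta^*>p_{\max}/10$ on regular instances of this form. Apply Lemma 1 iii). □

**Corollary 3.** *With one product and the objective $T_{\max}+p_{\max}$, the Delivery tardiness problem has an EPTAS for every fixed number of due dates. If this number is part of the input, then it has no polynomial time $11/10$-approximation algorithm, unless $P=NP$.*

*Proof.* The first claim follows from Theorem 1. In the instances of Theorem 3, the shifted optimum is either $p_{\max}$ or larger than $11p_{\max}/10$. □

**Remark 4.** For $r=1$, the error $1$ is achievable for any number of dates. Order the jobs by non-increasing $p_j/a_j$, and let $S_\ell$ be the longest prefix that fits into $B_\ell$. The capacities in Lemma 1 are non-decreasing, so these sets form a chain. By the usual greedy bound for the knapsack problem, $p(S_\ell)$ is within $p_{\max}$ of the largest value possible at checkpoint $\ell$.

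## 7. Conclusions

We have determined the absolute approximability of the Material consumption and the Delivery tardiness problems for every fixed $r$ and every fixed $q>2^{r-2}$. Unless $P=NP$, the threshold is $r-1$ job lengths. We have also shown that arbitrarily many dates force a positive error even for one resource.

Some questions are left open. We do not know whether exponentially many dates are needed for the lower bound $r-1$. For one resource and arbitrarily many dates, the threshold lies between $1/10$ and $1$, and we have not determined it. Finally, the running time in Theorem 1 is not polynomial in $1/\varepsilon$, so our results do not settle the question in [10] of whether $MCP^1_3$ has an FPTAS.
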